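# Streaming Hypothesis Selection with Adaptive Moment Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to select, among $k$ known distributions, one that is nearly closest to an unknown distribution, when the samples arrive in a stream and only $b$ bits can be kept. At accuracy $\varepsilon$ the answer is $\Theta\big(k\log(1/\varepsilon)/(b\varepsilon^2)\big)$ for all $b$ between $\mathrm{polylog}(k/\varepsilon)$ and $k/\mathrm{polylog}(k/\varepsilon)$. It is attained with the optimal approximation factor $3$. For fixed accuracy and a larger constant factor, the answer is $\Theta(k/b+\log k)$ for every $b\gtrsim\log k$. This closes the logarithmic gap left by Aliakbarpour, Bun and Smith. The lower bound strengthens Shamir's hide-and-seek bound by a factor $\log(1/\varepsilon)$. The first rate also holds for agnostic learning of finite classes.

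## 1 Introduction

Many statistical procedures end with a choice among finitely many candidates. In *hypothesis selection*, the candidates are distributions $q_1,\dots,q_k$ and the data are drawn i.i.d. from an unknown $p$. The goal is an index $\hat\imath$ such that
$$
\mathrm{TV}(q_{\hat\imath},p)\le\kappa\cdot\mathrm{OPT}+\varepsilon,\qquad \mathrm{OPT}:=\min_i\mathrm{TV}(q_i,p).\tag{1}
$$
Without resource constraints, $O(\varepsilon^{-2}\log k)$ samples give $\kappa=3$ (Yatracos, 1985; Devroye and Lugosi, 2001). No smaller factor is possible with a sample size independent of the domain (Bousquet et al., 2019).

A single sample may be too large to store. For $k=2$ this causes no difficulty, since it suffices to count how often $q_1(x)>q_2(x)$. For general $k$, the classical estimator keeps one such count per pair. A learner with less memory must spend samples to compensate.

How many? Aliakbarpour et al. (2023) showed that, at fixed accuracy, $b$ bits and $s$ samples suffice with $bs=O(k\log k)$, for $\log k\lesssim b\lesssim k$. The known lower bound is $bs=\Omega(k/\varepsilon^2)$ (Shamir, 2014). These results leave open the dependence on $k$, the dependence on $\varepsilon$, and whether the factor $3$ is compatible with the best trade-off. We address all three.

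### 1.1 Intuition from coin counting

Suppose each sample consists of $k$ coin flips, and one unknown coin has bias of order $\varepsilon$. Inspecting a coin with constant confidence takes about $\varepsilon^{-2}$ flips and a counter of $\log(1/\varepsilon)$ bits. Inspecting every coin once therefore costs
$$
bs\approx k\,\varepsilon^{-2}\log(1/\varepsilon).\tag{2}
$$
This calculation proves neither an upper nor a lower bound. General hypotheses can only be inspected in pairs, and the learner cannot remember which ones it has eliminated. Conversely, a constant number of bits distinguishes two coins on a sufficiently long stream (Cover, 1969), so counters might be avoidable. We show that (2) is nevertheless correct.

### 1.2 Contributions

- We give a **streaming learner with factor 3** that attains (2) without knowing $\mathrm{OPT}$. It examines a sample only by comparing pairs of densities at that sample, as in Aliakbarpour et al. (2023).
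- We prove a **matching lower bound** for all streaming algorithms. It holds even when $\mathrm{OPT}=0$.
- At fixed accuracy, we obtain the **tight trade-off for every $b\gtrsim\log k$**. When $b$ is within a polylogarithmic factor of $\log k$ or of $k$, the factor we prove is $27$.

### 1.3 Related work

**Fast hypothesis selection.** Aliakbarpour et al. (2024) achieve factor $3$ in nearly linear time, by searching for one hypothesis that provides evidence against many of the current candidates. Section 3.2 uses this idea. Further progress is due to Kale et al. (2026) and Aamand et al. (2026). These works concern running time.

**Tournaments and elimination.** Acharya et al. (2018) and Gopi et al. (2020) use tournaments with growing groups, setting aside random participants along the way. Pour et al. (2024) remove a logarithmic factor under local privacy by requiring accuracy only from a few critical comparisons. We use both ideas, together with staged elimination (Even-Dar et al., 2006), the reweighting of violated constraints (Clarkson, 1995), and the random ladder of Aliakbarpour et al. (2023). The additional difficulty here is that a typical hypothesis under test cannot be allotted even the $\log k$ bits of its name.

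**Memory lower bounds.** Shamir's argument applies whenever $b$ bits are communicated per sample. In that model, staged elimination finds the biased coin with $O(k/\varepsilon^2)$ bits in total, so such an argument cannot yield (2). We use the information measure of Braverman et al. (2020) and its direct-sum property. They obtain logarithmic lower bounds for majority-type problems, where the gap is tied to the length of the stream. Our new step, Lemma 4.2, treats streams of arbitrary length.

### 1.4 Outline

Section 2 sets up the framework and states the general guarantee. Section 3 describes the learner, and Section 4 the lower bound. Section 5 draws the consequences for hypothesis selection, and Section 6 lists remaining questions. All proofs are in the Appendix.

## 2 A general framework for selection from a stream

### 2.1 Streaming learners

A *$b$-bit learner* reads i.i.d. samples $X_1,\dots,X_s$ once, in order. It holds a state $M_t\in\{0,1\}^b$, computed from $M_{t-1}$, $X_t$, $t$ and fresh random bits. Its output is computed from $M_s$. The description of the hypotheses is read-only and is not charged to memory. Our lower bound also allows a free read-only random string, which our learners do not need.

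### 2.2 Selection from pairwise moments

For each ordered pair $(j,i)\in[k]^2$, fix a measurable function $f_{ji}$ with values in $[0,1]$ and a $1$-Lipschitz map $\psi_{ji}:[0,1]\to[0,1]$. Define the *evidence of $j$ against $i$*, and the largest evidence against $i$, by
$$
w(j,i):=\psi_{ji}\big(\mathbb E_pf_{ji}\big),\qquad W(i):=\max_jw(j,i).
$$

**Examples:**

- **Hypothesis selection.** Let $f_{ji}$ be the indicator of $A_{ji}=\{x:q_j(x)>q_i(x)\}$, and let $w(j,i)=|p(A_{ji})-q_i(A_{ji})|$. Since $\mathrm{TV}(q_i,q_j)=q_j(A_{ji})-q_i(A_{ji})$, the triangle inequality gives, for all $i,j$,
$$
w(j,i)\le\mathrm{TV}(q_i,p)\le w(j,i)+2\,\mathrm{TV}(q_j,p).\tag{3}
$$
- **Agnostic learning.** Consider $k$ predictors with losses in $[0,1]$ and risks $\mathcal R_1,\dots,\mathcal R_k$. Let $f_{ji}=(1+\mathrm{loss}_i-\mathrm{loss}_j)/2$ and $w(j,i)=(\mathcal R_i-\mathcal R_j)_+/2$. A risk minimizer $i^\star$ has $W(i^\star)=0$.

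### 2.3 Fixed and adaptive sketches

A *sketch* is a vector of empirical moments. Given a list of pairs, we sketch the next $n$ samples by keeping one counter per pair, which is incremented with probability $f_{ji}(X_t)$. Hoeffding's inequality gives the following fact.

> **(E)** With $n=O(\eta^{-2}\log(2/\beta))$ samples and $O(\log n)$ bits per pair, each resulting estimate $\hat w(j,i)$ is within $\eta$ of $w(j,i)$ with probability at least $1-\beta$.

Estimates from the same sketch are dependent. We combine them only through union bounds and linearity of expectation.

Our learner repeatedly changes the moments it records. The next observation shows that one small sketch cannot serve every $p$, even without sampling error. Its proof is the usual indistinguishability argument for instance-optimal decoding (Bourrier et al., 2014), applied to moments of distributions as in Gribonval et al. (2021).

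**Proposition 2.1.** *For every even $k$, there are $k$ distributions on a finite set with the following property. If $\Phi$ takes values in $\mathbb R^d$, and some function of $\mathbb E_p\Phi$ satisfies (1) for every $p$ with $\varepsilon\le1/8$, then $d\ge k/(32(\kappa+1)^2)$.*

### 2.4 Learning guarantees

**Theorem 2.2.** *There is an absolute constant $C$ such that the following holds. Let $k\ge2$, $0<\varepsilon\le1/2$ and $b\ge C\log^9(k/\varepsilon)$. There is a $b$-bit learner using*
$$
s\le\frac{C}{\varepsilon^2}\left(\frac{k\log(1/\varepsilon)}{b}+\log^8(k/\varepsilon)\right)
$$
*samples such that, for every $p$ and every $i^\star\in[k]$, with probability at least $9/10$,*
$$
w(i^\star,\hat\imath)\le W(i^\star)+\varepsilon .
$$

**Discussion:**

- For hypothesis selection, take $q_{i^\star}$ closest to $p$. Then (3) gives (1) with $\kappa=3$.
- For agnostic learning, take a risk minimizer. The excess risk is at most $2\varepsilon$.
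- The learner is told neither $i^\star$ nor $W(i^\star)$.

## 3 Certificates and their exceptions

The learner first computes a short object that yields a correct answer for all but a few possible values of $i^\star$. It then searches for those few values.

Throughout this section, $C_0$ is a large absolute constant and
$$
\alpha=\frac\varepsilon8,\qquad\delta=\frac1{100},\qquad\gamma=\frac\delta{20},\qquad\Lambda=\lceil C_0\log_2(k/\varepsilon)\rceil,\qquad D=\Lambda^8.
$$
The learner stores a nonempty set $V\subseteq[k]$ with $|V|\le1+10^4D$. This set defines
$$
K=k+2D|V|,\qquad\nu(j)=\frac{1+2D\,\mathbf 1[j\in V]}K,\qquad\zeta=\frac DK .
$$
Thus $\nu$ is a probability distribution on $[k]$. A set of $\nu$-mass at most $\zeta$ has at most $D$ elements and avoids $V$.

### 3.1 Certificates

For a list $R$ of indices, put $W_R(i)=\max_{r\in R}w(r,i)$, with $W_\emptyset=0$. Let $R[v]$ consist of the first $\min(v,|R|)$ entries of $R$. For a nonempty list $S$, let $a_S(j,t)$ be the fraction of its entries $i$ with $w(j,i)>t$. Lists may contain repetitions.

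**Definition 3.1.** A *certificate* is a threshold $\tau$ together with lists $R,S$ of length $O(\Lambda)$ such that
$$
\nu\{j:W_{R[v]}(j)\le\tau\}\le(1-\gamma)^v+\zeta\quad\text{for all integers }v\ge0,\tag{4}
$$
$$
\nu\{j:a_S(j,\tau+4\alpha)\ge\delta\}\le\zeta.\tag{5}
$$
An index $j$ is an *exception* if $W_R(j)\le\tau-2\alpha$ or $a_S(j,\tau+6\alpha)\ge3\delta$.

**Lemma 3.2.** *No element of $V$ is an exception to a certificate. If $j$ is not an exception, a uniformly random entry $\hat\imath$ of $S$ satisfies $w(j,\hat\imath)\le W(j)+\varepsilon$ with probability at least $1-3\delta$.*

### 3.2 Computing a certificate

Put $m=600\Lambda$, $N=\lceil4m/\zeta\rceil$ and $\eta=\alpha/\Lambda$. In this subsection, every estimate has accuracy $\eta$ and failure probability $e^{-\Lambda}$. We write $\hat W_R(i)=\max_{r\in R}\hat w(r,i)$, with $\hat W_\emptyset=0$.

For $\tau\ge0$, the procedure $\mathtt{Probe}(\tau)$ starts with $R=\emptyset$ and repeats the following steps.

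1. **Sample candidates.** Draw $N$ independent indices from $\nu$. Accept each drawn $i$ with probability $2^{-(\hat W_R(i)-\tau)_+/\eta}$. If fewer than $m$ are accepted, return $(\mathtt{low},R)$. Otherwise let $S$ be the first $m$ accepted indices.
2. **Look for evidence.** Draw $N$ new independent indices from $\nu$. Append to $R$ the first drawn $j$ for which at least $\delta m$ entries $i$ of $S$ have $\hat w(j,i)>\tau+2\alpha$. If there is none, return $(\mathtt{high},S)$.
3. If $|R|=\Lambda/\gamma$, return $(\mathtt{low},R)$.

Consider the grid $\{-\alpha,0,\alpha,\dots,\lceil1/\alpha\rceil\alpha\}$. Declare its first point $\mathtt{low}$, with $R=\emptyset$, and its last point $\mathtt{high}$, with $S=(1)$. Bisection finds a $\mathtt{low}$ point $\tau$ whose successor is $\mathtt{high}$. This requires no monotonicity of the answers. Return $\tau$, its list $R$, and the list $S$ of its successor.

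**Lemma 3.3.** *Under the assumptions of Theorem 2.2, this procedure returns a certificate with probability at least $99/100$. It uses $O((\Lambda^5+K/b)/\alpha^2)$ samples and at most $b/2$ bits besides $V$.*

### 3.3 Finding the exceptions

Let $U=\lfloor\log_2(K/D)\rfloor\ge1$. For $1\le u\le U$, *test $u$* draws a list $S'$ of $\Theta(u)$ independent uniform entries of $S$. An index $j$ passes if at least one of the following holds:

- $\hat W_{R[u/\gamma]}(j)\le\tau-\alpha$;
- at least a $2\delta$ fraction of the entries $i$ of $S'$ have $\hat w(j,i)>\tau+5\alpha$.

The test uses $O(u)$ counters per index. It lasts $\Theta(u)$ *ticks*, where a tick is $\lceil\alpha^{-2}\rceil$ samples.

Fix an integer $1\le B\le K$ and a prime $P\in[K,2K]$. Let $\pi$ be a uniformly random affine bijection of $\mathbb Z_P$. Cut $\{0,\dots,P-1\}$ into consecutive intervals of length $B$, the last possibly shorter. A *cohort* is the set of indices $j\in[k]$ whose images $\pi(j)$ lie in one interval.

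The procedure $\mathtt{Filter}$ starts one new cohort at every tick. Each cohort goes through tests $1,\dots,U$ in order, with one list $S'$ per test, and drops the members that fail. If more than $1+100u^2B2^{-u}$ members survive test $u$, the whole cohort is dropped. The output consists of the survivors of test $U$, truncated to the first $100D$.

**Lemma 3.4.** *$\mathtt{Filter}$ always uses $O((K/B+\Lambda^2)/\alpha^2)$ samples and $O(B\log(1/\alpha)+\Lambda^9)$ bits. Given a certificate, it outputs each fixed exception with probability at least $1/2$.*

### 3.4 The learner

Start with $V=\{1\}$, and draw $T$ uniformly from $\{1,\dots,100\}$. In each round $t=1,\dots,T$, compute $(\tau,R,S)$ as in Section 3.2. If $t<T$, run $\mathtt{Filter}$ and add its output to $V$. If $t=T$, return a uniformly random entry of $S$.

Once $i^\star$ is in $V$, it is never an exception again. It is therefore an exception in only a few rounds, which the random stopping time is likely to avoid.

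## 4 Establishing the lower bound

Let $P_0$ be uniform on $\{-1,1\}^k$. For $i\in[k]$, let $P_i$ have density $1+\theta x_i$ with respect to $P_0$.

**Theorem 4.1.** *Let $k\ge2$ and $0<\theta\le1/100$. Suppose that a $b$-bit learner, given $s$ samples from $P_i$, outputs $i$ with probability at least $2/3$ for every $i$. Then, for an absolute constant $c>0$,*
$$
bs\ge c\,\frac{k\log(1/\theta)}{\theta^2}.
$$

The proof shows that the learner must hold information about past samples at every time lag up to order $1/\theta$. Set $M_t=M_s$ for $t>s$. Mutual information is measured in nats, with the samples drawn from $P_0$.

**Lemma 4.2.** *For a deterministic learner, let $\Delta_i$ be the total variation distance between the laws of $M_s$ under $P_i$ and under $P_0$. For every integer $1\le\ell\le1/(100\theta)$,*
$$
\Delta_i^2\le40\,\theta^2\ell\sum_{t=1}^sI\big(X_{t,i};M_{t+\ell}\mid M_{t-1}\big).
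$$

**Discussion:**

- Lag $\ell$ costs order $1/(\ell\theta^2)$ information per coordinate. Summing over $\ell$ produces the logarithm.
- The information is computed under the unbiased law, while the stream to be detected is biased at all times. To bridge the two, we write the biased stream as a mixture of streams with frequent, exactly unbiased stretches. We then observe the state only at the ends of those stretches.

## 5 Summary and applications

Let $s_\kappa(k,b,\varepsilon)$ be the least sample size for which every family of $k$ distributions admits a $b$-bit learner that satisfies (1), for every $p$, with probability at least $2/3$.

**Theorem 5.1.** *Let $\varepsilon\le1/500$, $\kappa\ge3$ and $C\log^9(k/\varepsilon)\le b\le k/\log^8(k/\varepsilon)$. Then, with absolute implied constants,*
$$
s_\kappa(k,b,\varepsilon)=\Theta\left(\frac{k\log(1/\varepsilon)}{b\,\varepsilon^2}\right).
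$$
*The same rate is the worst-case sample complexity of attaining excess risk $\varepsilon$ over $k$ predictors with losses in $[0,1]$.*

**Theorem 5.2.** *Fix $\varepsilon\le1/500$. For all $\kappa\ge27$, $k\ge2$ and $b\ge C_\varepsilon\log k$,*
$$
s_\kappa(k,b,\varepsilon)=\Theta_\varepsilon(k/b+\log k).
$$

| Result | Samples | Factor | Memory |
|---|---|---|---|
| Aliakbarpour et al. (2023) | $O_\varepsilon(k\log k/b)$ | constant | $\log k\lesssim b\lesssim k$ |
| Shamir (2014) | $\Omega(k/(b\varepsilon^2))$ | any | any |
| Theorem 4.1 | $\Omega(k\log(1/\varepsilon)/(b\varepsilon^2))$ | any | any |
| Theorem 5.1 | $\Theta(k\log(1/\varepsilon)/(b\varepsilon^2))$ | $3$ | $\mathrm{polylog}\le b\le k/\mathrm{polylog}$ |
| Theorem 5.2 | $\Theta_\varepsilon(k/b+\log k)$ | $27$ | $b\gtrsim_\varepsilon\log k$ |

## 6 Conclusion and perspectives

Up to constants, selecting among $k$ arbitrary hypotheses from a stream costs as much as running one counter on each of $k$ coins, and no learner does better in the worst case.

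**Factor 3 at the extremes?** Theorem 5.2 fixes the accuracy and uses a larger factor. We do not know whether factor $3$ is attainable at the optimal rate with $O(\log k)$ bits, or with $O(\log k)$ samples.

**High confidence?** Our results concern constant success probability. Repeating the learner and choosing among its outputs increases the approximation factor. The optimal dependence on the failure probability at factor $3$ remains open.

# Appendix

## A Proof of Proposition 2.1

Work on $\{-1,1\}^{k/2}$ with the uniform measure. Let $q_{i,\pm}$ have density $1\pm x_i/2$. Let $\Pi$ be the orthogonal projection in $L^2$ onto the span of the centered coordinates of $\Phi$.

The functions $x_i$ are orthonormal, so $\sum_i\|\Pi x_i\|_2^2\le d$. Hence some $h=\Pi x_i$ has $\|h\|_1\le\sqrt{2d/k}$. This function has mean zero.

Define two densities by
$$
p_+=\frac{1+x_i/2+h_-}{1+\|h\|_1/2},\qquad p_-=\frac{1-x_i/2+h_+}{1+\|h\|_1/2}.
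$$
Their difference is proportional to $x_i-h$. They therefore have the same moments and receive the same answer. Also $\mathrm{TV}(p_\pm,q_{i,\pm})\le\|h\|_1/2$. By (1) and the triangle inequality,
$$
\tfrac12=\mathrm{TV}(q_{i,+},q_{i,-})\le(\kappa+1)\|h\|_1+2\varepsilon .
$$
Thus $\sqrt{2d/k}\ge1/(4(\kappa+1))$. ∎

## B Proofs of Lemmas 3.2 and 3.3

**Proof of Lemma 3.2.** Letting $v\to\infty$ in (4) gives $\nu\{W_R\le\tau\}\le\zeta$. Every exception belongs to this set or to the set in (5), whereas every element of $V$ has mass greater than $\zeta$.

If $j$ is not an exception, then $W(j)\ge W_R(j)>\tau-2\alpha$. Moreover, $w(j,\hat\imath)\le\tau+6\alpha$ with probability at least $1-3\delta$. Since $8\alpha=\varepsilon$, the claim follows. ∎

**Proof of Lemma 3.3.** We have $K=k+O(\Lambda^{16})$, so $K\le2^{\Lambda/4}$ when $C_0$ is large. There are $O(\Lambda)$ probes, each with $O(\Lambda)$ iterations. In total they make $O(\Lambda^3N)=O(\Lambda^4K)$ estimates.

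*Good events.* Condition on the past at the start of an iteration, and define
$$
g(i)=2^{-(W_R(i)-\tau)_+/\eta},\qquad F=\sum_i\nu(i)g(i)\in(0,1],\qquad n=\lceil4m/F\rceil\le5m/F.
$$
Represent Step 1 by an infinite i.i.d. sequence $(i_t,Y_t)$, with $i_t\sim\nu$ and $Y_t$ independently uniform on $[0,1]$. A draw $t\le N$ is accepted when $Y_t$ is at most its estimated acceptance probability. If the estimates are accurate, that probability lies in $[g(i_t)/2,\,2g(i_t)]$.

Put $E_j=\{i:w(j,i)>\tau+\alpha\}$. Consider the following events.

**(a)** At least $m$ indices $t\le n$ have $Y_t\le g(i_t)/2$.

The expected count is at least $2m$. By Chernoff's bound, (a) fails with probability at most $e^{-m/4}$.

**(b)** For every $j$ with $\sum_{i\in E_j}\nu(i)g(i)\le\gamma F$, fewer than $\delta m$ indices $t\le n$ have both $i_t\in E_j$ and $Y_t\le2g(i_t)$.

Each expected count is at most $2\gamma Fn\le\delta m/2$. So (b) fails with probability at most $ke^{-\delta m/6}=ke^{-\Lambda}$.

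**(c)** If Step 2 is reached and $H=\{j:a_S(j,\tau+3\alpha)\ge\delta\}$ has $\nu(H)>\zeta$, then Step 2 draws an element of $H$.

The set $H$ is determined before these draws. So (c) fails with probability at most $e^{-4m}$.

For large $C_0$, a union bound shows that, with probability at least $99/100$, all estimates are accurate and (a)–(c) hold in every iteration. Assume this from now on.

*A `high` answer.* Any element of $H$ drawn in Step 2 would meet the condition for being appended, since $\eta\le\alpha$. By (c), a `high` answer implies $\nu(H)\le\zeta$. Applied at the grid point $\tau+\alpha$, this is (5). At the last grid point, $H$ is empty.

*Progress.* Suppose that $j$ is appended. By (a), the list $S$ was filled from the first $n$ draws. At least $\delta m$ of its entries lie in $E_j$, so (b) implies
$$
\sum_{i\in E_j}\nu(i)g(i)>\gamma F.
$$
After $j$ is appended, every $i\in E_j$ has weight $g(i)\le2^{-\alpha/\eta}=2^{-\Lambda}$, and no weight increases. Write $F_v$ for the value of $F$ after $v$ appended indices. Then $F_{v+1}\le(1-\gamma)F_v+2^{-\Lambda}$. Since $g=1$ wherever $W_R\le\tau$, we obtain
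$$
\nu\{W_{R[v]}\le\tau\}\le F_v\le(1-\gamma)^v+2^{-\Lambda}/\gamma\qquad(v\le|R|).\tag{6}
$$

*A `low` answer.* For large $C_0$, we have $e^{-\Lambda}+2^{-\Lambda}/\gamma\le1/K\le\zeta$. Thus (6) proves (4) for $v\le|R|$. For larger $v$, it suffices to show $F_{|R|}\le\zeta$.

If Step 3 returned, this follows from (6). If Step 1 returned, then (a) forces $n>N$, and hence $F<\zeta$. At the first grid point, the sets in (4) are empty.

*Resources.* Each drawn index needs its name and $O(\Lambda)$ counters of $O(\Lambda)$ bits. Process the draws in batches of size $\Theta(b/\Lambda^2)$. By (E), each batch takes $O(\Lambda^3/\alpha^2)$ samples. The lists occupy $O(\Lambda^2)$ bits. Since $N=O(\Lambda K/D)$ and $D=\Lambda^8$, the total sample size is
$$
O\left(\Lambda^2\Big(1+\frac{N\Lambda^2}b\Big)\frac{\Lambda^3}{\alpha^2}\right)=O\left(\frac{\Lambda^5+K/b}{\alpha^2}\right).\qquad∎
$$

## C Proofs of Lemma 3.4 and Theorem 2.2

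**Proof of Lemma 3.4.** For the analysis, define the outcome of every test for every index, including indices already dropped, using the samples assigned to its cohort. Given $\pi$, this assignment is deterministic.

*One test.* Fix $\pi$, $j$ and $u$. By (E) and Hoeffding's inequality, the constants in test $u$ can be chosen so that the following hold together with probability at least $1-2^{-u}/10$:

- all $O(u)$ estimates used for $j$ are within $\alpha$ of their targets;
- $|a_{S'}(j,t)-a_S(j,t)|\le\delta$ for both $t=\tau+4\alpha$ and $t=\tau+6\alpha$.

On this event, $j$ passes if it is an exception. On the same event, it can pass only if it belongs to
$$
G_u=\{j:W_{R[u/\gamma]}(j)\le\tau\}\cup\{j:a_S(j,\tau+4\alpha)\ge\delta\}.
$$
Every index has mass at least $1/K$, and $\zeta\le2^{-u}$ for $u\le U$. Hence (4) and (5) give
$$
|G_u|\le K(e^{-u}+2\zeta)\le3K2^{-u}.
$$

*Survival of an exception.* Fix an exception $j^\star$. It can be lost in three ways.

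First, it may fail a test. This has probability at most $\sum_u2^{-u}/10\le0.1$.

Second, its cohort may be dropped. For $j\ne j^\star$, the pair $(\pi(j),\pi(j^\star))$ is uniform over pairs of distinct residues. So $j$ shares the cohort of $j^\star$ with probability at most $(B-1)/(P-1)\le B/K$. The expected number of other members passing test $u$ is therefore at most
$$
|G_u|B/K+B2^{-u}/10\le4B2^{-u}.
$$
By Markov's inequality, the cohort is dropped with probability at most $\sum_u4/(100u^2)<0.07$.

Third, the output may be truncated. The expected number of indices passing test $U$ is at most $4K2^{-U}\le8D$, so this has probability at most $0.08$.

Thus $j^\star$ is output with probability at least $3/4$.

*Resources.* The procedure lasts $\lceil P/B\rceil+O(U^2)$ ticks, and $U\le\Lambda$. This gives the sample bound.

At any time, $O(u)$ cohorts are in test $u$. By the dropping rule, each has $O(1+u^2B2^{-u})$ members. Record these members through the gaps between their successive $\pi$-values, using a prefix code with $O(\log(2g))$ bits for a gap $g$. By concavity, $c\ge1$ members take
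$$
O\big(c\log(2B/c)\big)=O(cu+B2^{-u})
$$
bits. Each member also has $O(u)$ counters of $O(\log(u/\alpha))$ bits. Each cohort uses $O(u\Lambda)$ further bits for $S'$, its interval and its clock. The total is
$$
\sum_{u\le U}O(u)\Big[(1+u^2B2^{-u})\,u\log(u/\alpha)+u\Lambda\Big]=O\big(B\log(1/\alpha)+\Lambda^4\big).
$$
The map $\pi$, the triple $(\tau,R,S)$ and the output take $O(\Lambda^9)$ bits. These resource bounds do not require the triple to be a certificate. ∎

**Proof of Theorem 2.2.** Imagine running all $100$ rounds, each with its filter, independently of $T$. Call a round *bad* if it produces a certificate to which $i^\star$ is an exception.

Conditionally on the past, a bad round adds $i^\star$ to $V$ with probability at least $1/2$, by Lemma 3.4. After that no round is bad, by Lemma 3.2. The expected number of bad rounds is thus at most $2$, and round $T$ is bad with probability at most $0.02$.

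Round $T$ fails to produce a certificate with probability at most $0.01$. In the remaining case, Lemma 3.2 bounds the failure probability by $0.03$. The total is less than $1/10$.

Take $B=\min\{K,\lfloor c_1b/\log(1/\alpha)\rfloor\}$ for a small absolute constant $c_1$. The set $V$ takes $O(\Lambda^9)$ bits, so the memory is at most $b$ when $C$ is large. The sample size is
$$
O\left(\frac{K\log(1/\alpha)/b+\Lambda^5}{\alpha^2}\right).
$$
Finally, $K=k+O(\Lambda^{16})$ and $\Lambda^{16}\log(1/\alpha)/b=O(\Lambda^8)$. ∎

## D Proofs of Lemma 4.2 and Theorem 4.1

**Proof of Lemma 4.2.** Write $\xi_t=X_{t,i}$ and $I_t=I(\xi_t;M_{t+\ell}\mid M_{t-1})$. Expectations over samples are under $P_0$.

*A mixture representation.* Let block $r$ be the time interval $((r-1)\ell,r\ell]$, and put $n=\lceil s/\ell\rceil$. Define
$$
L_r=\prod_{t\in\text{block }r,\ t\le s}(1+\theta\xi_t).
$$
Since $\theta\ell\le1/100$, we have $|L_r-1|\le0.011$. Let $\omega_1,\dots,\omega_n$ be independent fair bits, set $\omega_{n+1}=0$, and define
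$$
Z_\omega=\prod_{r\le n}\big(1+2\omega_r(L_r-1)\big).
$$
For fixed $\omega$, the factors are independent, have mean one, and lie in $[\rho^{-1},\rho]$ with $\rho=1.03$. So $Z_\omega$ is the density of a law $Q_\omega$ on streams. Moreover, $\mathbb E_\omega Z_\omega=\prod_rL_r$. Hence $P_i^{\otimes s}=\mathbb E_\omega Q_\omega$.

*Observing the state after unbiased blocks.* Fix $\omega$. Cut time at $0$ and after every block with $\omega_r=0$. Each resulting segment $\sigma=(a,c]$ consists of $h\ge0$ blocks with $\omega_r=1$, followed by one block with $\omega_r=0$. Let $Z_\sigma$ be the product of its factors, and set
$$
z_\sigma=\mathbb E[Z_\sigma\mid M_a,M_c].
$$
Under both $P_0^{\otimes s}$ and $Q_\omega$, different segments have independent inputs. The states at the cuts therefore form a Markov chain under both laws. The ratio of the $Q_\omega$-transition probability across $\sigma$ to the unbiased one is $z_\sigma$.

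Let $\mathrm{KL}_\omega$ be the Kullback–Leibler divergence of the unbiased chain with respect to the $Q_\omega$-chain. By the chain rule, $\mathrm{KL}_\omega=\sum_\sigma\mathbb E[-\ln z_\sigma]$. We have $\mathbb Ez_\sigma=1$ and $z_\sigma\ge\rho^{-h}$. Using $-\ln z\le(1-z)+(1-z)^2/z$, we get
$$
\mathbb E[-\ln z_\sigma]\le\rho^h\,\mathbb E(z_\sigma-1)^2.\tag{7}
$$

*One segment.* Let $\sigma^+$ be the set of times $t\le s$ in the first $h$ blocks of $\sigma$. Telescoping over blocks, and then within each block, gives
$$
Z_\sigma-1=2\theta\sum_{t\in\sigma^+}\Gamma_t\xi_t,
$$
where $\Gamma_t$ is a function of $X_{<t}$ and $0\le\Gamma_t\le\rho^h$.

Given $M_{t-1}$, the pair $(\xi_t,M_c)$ is independent of $X_{<t}$. Therefore
$$
\mu_t:=\mathbb E[\xi_t\mid X_{<t},M_c]=\mathbb E[\xi_t\mid M_{t-1},M_c].
$$
Since $M_a$ is a function of $X_{<t}$ for $t>a$, the tower property gives
$$
z_\sigma-1=2\theta\sum_{t\in\sigma^+}\mathbb E[\Gamma_t\mu_t\mid M_a,M_c].
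$$

The sign $\xi_t$ is uniform and independent of $M_{t-1}$. Pinsker's inequality thus yields $\mathbb E\mu_t^2\le2I(\xi_t;M_c\mid M_{t-1})$. The segment ends with a full unbiased block, so $c\ge t+\ell$ for $t\in\sigma^+$. By data processing, $\mathbb E\mu_t^2\le2I_t$.

As $|\sigma^+|\le h\ell$, the Cauchy–Schwarz and Jensen inequalities give
$$
\mathbb E(z_\sigma-1)^2\le8\theta^2h\ell\rho^{2h}\sum_{t\in\sigma^+}I_t.\tag{8}
$$

*Averaging over $\omega$.* Let $h(t)$ be the length of the run of ones containing the block of $t$, or $0$ if that block has $\omega_r=0$. By (7) and (8),
$$
\mathrm{KL}_\omega\le8\theta^2\ell\sum_{t\le s}h(t)\rho^{3h(t)}I_t.
$$
For $h\ge1$ we have $\Pr[h(t)=h]\le h2^{-h}$, and $\sum_{h\ge1}h^2(\rho^3/2)^h<10$. Hence $\mathbb E_\omega\mathrm{KL}_\omega\le80\theta^2\ell\sum_tI_t$.

The state at the last cut is $M_s$. Convexity of total variation, Pinsker's inequality and Jensen's inequality give $\Delta_i^2\le\frac12\mathbb E_\omega\mathrm{KL}_\omega$. ∎

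**Proof of Theorem 4.1.** Fix the learner's randomness so that its success probability, averaged over $i$, is at least $2/3$. Under $P_0$, the probabilities of the $k$ outputs sum to at most one. Thus $\sum_i\Delta_i\ge2k/3-1\ge k/6$, and so $\sum_i\Delta_i^2\ge k/36$.

The coordinates of $X_t$ are independent given $M_{t-1}$. For $u\ge t$, this gives
$$
\sum_iI(X_{t,i};M_u\mid M_{t-1})\le I(X_t;M_u\mid M_{t-1})=I(X_t;M_u\mid X_{<t}).
$$
For fixed $u$, the chain rule bounds the sum of the right-hand side over $t\le\min(u,s)$ by the entropy of $M_u$, which is at most $b\ln2$.

Put $\ell_0=\lfloor1/(100\theta)\rfloor\ge1$. Divide the inequality of Lemma 4.2 by $40\theta^2\ell$, and sum over $i$ and $\ell\le\ell_0$. Grouping the terms by $u=t+\ell$ yields
$$
\frac{k}{1440\,\theta^2}\sum_{\ell=1}^{\ell_0}\frac1\ell\le(s+\ell_0)\,b\ln2.
$$
Since $\mathrm{KL}(P_i\|P_0)\le\theta^2$, we also have $\Delta_i^2\le s\theta^2/2$. Hence $s\ge1/(18\theta^2)\ge\ell_0$. The harmonic sum is $\Omega(\log(1/\theta))$, which completes the proof. ∎

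## E Proofs of Theorems 5.1 and 5.2

**Proof of Theorem 5.1.** The upper bounds follow from Theorem 2.2, whose first term dominates in the stated range.

For the lower bounds, take $\theta=5\varepsilon$ and $q_i=P_i$. For $i\ne j$, we have $\mathrm{TV}(P_i,P_j)=\theta/2>\varepsilon$. When $p=P_i$, condition (1) therefore forces $\hat\imath=i$. With $\mathrm{loss}_j(x)=(1-x_j)/2$, every wrong predictor likewise has excess risk $\theta/2$. Theorem 4.1 applies in both cases. ∎

**Proof of Theorem 5.2.** The lower bound $\Omega(k/b)$ was just proved. On the same family, Fano's inequality gives $s\theta^2\ge\frac23\ln k-\ln2$, and hence $s=\Omega(\log k)$.

For the upper bound, constants may depend on $\varepsilon$. We may assume that $k$ is large, since otherwise all pairs can be sketched at once. In this proof, $\alpha=\varepsilon/100$. Theorem 2.2 covers $C'\log^9k\le b\le k/\log^8k$ for some constant $C'$. The two remaining ranges use the following routines.

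*Block routine.* Split $[k]$ into $J=\lceil k/n\rceil$ consecutive blocks of size $n=\lceil\log^{10}k\rceil$, padding the last block by repetition. Given $b'$ bits with $\log k\le b'=O(\log^9k)$, Theorem 2.2 processes one block at accuracy $\alpha$ using
$$
O(n/b'+\log^8n)=O(n/b')
$$
samples. On a block containing a closest hypothesis, its output is within $3\,\mathrm{OPT}+\alpha$ of $p$ with probability at least $0.9$.

*Final selection.* Given a list of at most $k$ hypotheses, estimate all its pairs to accuracy $\alpha$ from $O(\log k)$ samples, with total failure probability $0.01$. Return the member $i$ minimizing $\max_j\hat w(j,i)$, where $j$ ranges over the list. By (3), its distance to $p$ is at most three times the best distance in the list, plus $2\alpha$.

**Small memory: $C_\varepsilon\log k\le b<C'\log^9k$.** Generate a *challenger* by running the block routine, with $b/2$ bits, on a uniformly random block.

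For each $\tau\in\{\alpha,2\alpha,\dots,\lceil1/\alpha\rceil\alpha\}$, run the following ladder. Start with any leader $i$. At each step, generate a challenger $j$, estimate $w(j,i)$ from $O(\log k)$ samples, and make $j$ the leader if $\hat w(j,i)>\tau+\alpha$. Stop after a uniformly random number of steps in $\{0,\dots,100J-1\}$. Then apply final selection to the $O(1)$ resulting leaders.

This uses $b/2+O(\log k)\le b$ bits and $O(J(n/b+\log k))=O(k/b)$ samples.

Consider the least grid value $\tau\ge\min\{1,3\,\mathrm{OPT}+\alpha\}$, and imagine running its ladder for all $100J$ steps. All its estimates are accurate to within $\alpha$ with probability at least $0.99$. While they are accurate, (3) gives two facts:

- A leader within $\tau$ of $p$ is never replaced.
- A leader farther than $3\tau+2\alpha$ from $p$ is replaced by any challenger within $\tau$ of $p$.

Each challenger is within $\tau$ of $p$ with probability at least $0.9/J$, independently of the past. So, before the first inaccurate estimate, the expected number of steps that begin with a leader farther than $3\tau+2\alpha$ is at most $J/0.9$.

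The returned leader is therefore within $3\tau+2\alpha\le9\,\mathrm{OPT}+8\alpha$ of $p$ with probability at least $0.97$. Final selection gives distance at most $27\,\mathrm{OPT}+26\alpha$.

**Large memory: $b>k/\log^8k$.** Run the block routine on every block with $b'=\lceil\log^9k\rceil$. Perform $\Theta(b/b')$ runs at a time, on the same samples. This takes
$$
O\big((1+Jb'/b)\log k\big)=O(k/b+\log k)
$$
samples. Store the $J$ outputs as a list $S_0$, using $O(k/\log^9k)$ bits.

Let $i^\circ$ be the entry of $S_0$ closest to $p$, at distance $\mathrm{OPT}'$. With probability at least $0.9$, we have $\mathrm{OPT}'\le3\,\mathrm{OPT}+\alpha$. Call an entry *good* if it is within $3\,\mathrm{OPT}'+2\alpha$ of $p$.

For $r=0,1,\dots$, while $|S_r|>\lceil k^{1/4}\rceil$, put $g_r=\min\{2^{2^r+1},\lceil k^{1/4}\rceil\}$ and do the following.

1. Set aside $500g_r(r+1)^2$ independent uniform entries of $S_r$.
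2. Partition $S_r$ uniformly at random into $\lceil|S_r|/g_r\rceil$ groups of prescribed sizes at most $g_r$. Estimate all pairs within groups, from one sketch of $O(\log g_r)$ samples.
3. Let $S_{r+1}$ consist of the entries $i$ with $\hat w(j,i)<\hat w(i,j)$ for every other $j$ in their group.

Apply final selection to the last list together with all entries set aside.

At most one entry per group advances, so $|S_{r+1}|\le2|S_r|/g_r$. It follows that $|S_r|g_r\le4J$ in every round, and that $\sum_r\log g_r=O(\log k)$. The rounds therefore use $O(J\log k)=o(b)$ bits and $O(\log k)$ samples. The final list has size $k^{1/4+o(1)}$, so all its pairs fit in memory.

Let $\phi_r$ be the fraction of good entries in $S_r$. Consider the first round, if any, with $\phi_r\ge1/(100g_r(r+1)^2)$. In that round, a good entry is set aside except with probability $e^{-5}$.

In every earlier round, suppose that $i^\circ$ is still present. Its group contains another good entry with probability at most $g_r\phi_r\le1/(100(r+1)^2)$. Since $g_r\ge r+1$, we can choose the constant in Step 2 so that the same bound holds for the event that some estimate involving $i^\circ$ errs by more than $\alpha$. If neither event occurs, (3) shows that $i^\circ$ advances.

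Summing these probabilities, the final list contains a good entry with probability at least $0.95$. Hence, with probability greater than $2/3$, the output is within
$$
9\,\mathrm{OPT}'+8\alpha\le27\,\mathrm{OPT}+17\alpha
$$
of $p$. ∎
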